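# Predicting Affine Quasidirect Products and Solvable Group Cellular Automata by Counting Letters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Moore and Pnin showed that a cellular automaton (CA) built by iterated quasidirect products from affine rules on finite commutative semigroups can be predicted in $\mathbf{ACC}^1$, and so in depth $\mathcal{O}(\log^2 t)$ with binary gates. They deduced the same for any CA whose rule is multiplication in a finite solvable group. We give a short, self-contained proof of both statements. Its only subroutine counts the letters of recursively defined words.

For a commutative semigroup, these counts determine the state. For a group, they correct an arbitrary guess at the space-time history, and each correction moves the errors one step down the derived series. The group never has to be decomposed or embedded in a larger one.

For finite nilpotent groups the counts come from Pascal's triangle, and the same argument recovers prediction in **LOGSPACE**-uniform $\mathbf{ACC}^0$.

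## 1 Introduction

In a commutative semigroup, a product depends only on how often each element occurs in it. In any other semigroup we can act as though this were true, by sorting the factors before multiplying them. The answer may be wrong, but in a group it is wrong in a controlled way: if all the factors lie in a subgroup $N$, the error lies in the commutator subgroup of $N$. We will use these two remarks to predict cellular automata.

A cellular automaton (CA) on a $d$-dimensional lattice updates each site by a fixed rule $\phi(s_1,\ldots,s_k)$ of the states of $k$ neighbors. To *predict* it is to find the state of a site after $t$ steps, given the initial states that can influence it. Any group defines a one-dimensional CA by

$$s_{t,x}=s_{t-1,x}\,s_{t-1,x+1} \tag{1}$$

Given a CA $C$ with rule $\phi$ and a finite commutative semigroup $(A,+)$, an *affine quasidirect product* $C\otimes A$ has states $(s,a)$ and a rule of the form

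$$\big((s_1,a_1),\ldots,(s_k,a_k)\big)\;\mapsto\;\big(\phi(s_1,\ldots,s_k),\; f_1(a_1)+\cdots+f_k(a_k)+h\big) \tag{2}$$

Here the endomorphisms $f_j$ of $A$ and the optional constant $h\in A$ may depend in any way on $s_1,\ldots,s_k$, and hence also on the new state of $C$.

Moore and Pnin [12] proved that such products preserve predictability in $\mathbf{ACC}^1$, that finite solvable groups give CAs in $\mathbf{ACC}^1$, and that finite nilpotent groups give CAs in $\mathbf{ACC}^0$. These are theorems 1, 2 and 3, both there and below.

Their proof has three parts. Each layer is solved by a Green's function with endomorphisms as values, computed by subdividing space-time; this is written out for Abelian groups and extended to semigroups in a remark. A solvable group is then embedded in an iterated wreath product. Nilpotent groups get a separate argument, which collects commutators and appeals to Barrington's circuits for products in solvable groups [1].

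The shortest earlier route we know avoids the wreath products. A finite solvable group is itself an iterated affine quasidirect product of Abelian groups [10, 13], as one sees by choosing coset representatives for an Abelian normal subgroup, rewriting the product in those coordinates, and recursing on the quotient. Each resulting layer is then solved as before. Related results include the **DET** bound of Beaudry et al. for circuits over solvable monoids [3], and non-uniform bounds for solvable and nilpotent algebras in congruence modular varieties [6, 8].

Our proof needs no coordinates, coset representatives or sums of endomorphisms. Its parallel computation is about counts, and its group theory is a single identity. The algorithm for a solvable group repeats one step, defined from the multiplication table alone. Omitting a conjugation from that step gives the algorithm for a nilpotent group.

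Several ingredients are borrowed. The layer-by-layer induction in theorem 1 is that of [12]. As in [12], the logarithmic depth comes from recursive doubling [7]. It is standard to reduce lengths of compressed words, and values of additive circuits, to path counting [9, 11]. Counting letters up to a threshold and a period underlies the work of Thérien and Barrington on solvable monoids [2, 14]. Our identity (5) is a form of the product rule of Fox's calculus [4]. Finally, correcting a whole history at once is analogous to Hensel lifting, and to the parallel Newton methods used for real recurrences [5]. What we add is the use of sorted words as the correction, which lets one argument serve for all three theorems.

## 2 Definitions

All alphabets, semigroups, groups and CA rules are finite and fixed.

Let $A=\{a_1,\ldots,a_q\}$ be a semigroup, listed in any fixed order. The *value* $\operatorname{val}(W)$ of a non-empty word $W$ over $A$ is the product of its letters. Its *sorted value* is

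$$\operatorname{sort}(W)=a_1^{c_1}a_2^{c_2}\cdots a_q^{c_q}$$

where $c_i$ is the number of occurrences of $a_i$ in $W$, and factors with $c_i=0$ are omitted. A map $f:A\to A$ acts on words letter by letter. If $f$ is an endomorphism, then $\operatorname{val}(f(W))=f(\operatorname{val}(W))$.

For subgroups $H,K$ of a group $G$, let $[H,K]$ be the subgroup generated by the commutators $h^{-1}k^{-1}hk$ with $h\in H$ and $k\in K$. The *derived series* is given by $G_0=G$ and $G_{i+1}=[G_i,G_i]$, and the *lower central series* by $\Gamma_1=G$ and $\Gamma_{i+1}=[\Gamma_i,G]$. The group is *solvable* if the first reaches $\{1\}$, and *nilpotent* if the second does. Endomorphisms take commutators to commutators, so they map each term of either series into itself. In particular, all these subgroups are normal.

$\mathbf{ACC}^i$ is the class of functions computed by Boolean circuits of polynomial size and depth $\mathcal{O}(\log^i n)$, with NOT gates and with AND, OR and "sum mod $p$" gates of unbounded fan-in, for a fixed $p$. Finitely many moduli can be replaced by their product by repeating wires. $\mathbf{NC}^i$ is defined likewise with binary gates. Replacing each large gate by a tree shows that $\mathbf{ACC}^i\subseteq\mathbf{NC}^{i+1}$. A family of circuits is **LOGSPACE**-*uniform* if its $n$th member can be generated in space $\mathcal{O}(\log n)$.

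An *algebraic circuit* is an acyclic graph in which each node $v$ has a list of predecessors $u_1,\ldots,u_k$ of bounded length. Nodes with $k=0$ are *inputs*, and their states are given. Every other node obtains its state $s_v$ by applying an operation to those of its predecessors. CIRCUIT VALUE asks for the states when the wiring is also given as input. Fetching data from a predecessor then takes constant depth.

The *light-cone* of a site at time $t$, consisting of the space-time sites that can influence it, is an algebraic circuit with $\mathcal{O}(t^{d+1})$ nodes. We say that a CA belongs to a complexity class if its prediction problem does.

## 3 CAs built from commutative semigroups

Our words will be exponentially long, but we need only a bounded amount of information about each count. Fix $p\ge1$. Call two non-negative integers *equivalent* if they are equal, or if both are at least $p$ and they are congruent mod $p$. The classes are represented by $0,1,\ldots,2p-1$.

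**Lemma 0.** *Equivalence respects sums and products, and the class of $\sum_{i=1}^n m_im_i'$ can be computed in $\mathbf{ACC}^0$ from the classes of the $m_i$ and $m_i'$.*

**Proof.** Two equivalent numbers stay equivalent when we add the same non-negative integer to both, or multiply both by it. This gives the first claim. For the second, look up the representative of each $m_im_i'$ in a table and write it in unary. The class of the total number of 1's is determined by its residue mod $p$ and by the tests "there are at least $j$ 1's" for $j\le p$. Each test is an OR of polynomially many ANDs of $j$ bits. ∎

Now attach a word to each node of an algebraic circuit, by renaming the letters of its predecessors' words, concatenating the results, and appending a letter:

$$W_v=f_{v,1}(W_{u_1})\cdots f_{v,k}(W_{u_k})\,h_v \tag{3}$$

At an input this reads $W_v=h_v$. Elsewhere $h_v$ may be absent.

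**Lemma 1.** *Let $A$ be a finite semigroup. Given the wiring of an algebraic circuit with $n$ nodes, arbitrary maps $f_{v,j}:A\to A$ and letters $h_v\in A$, the sorted values of all the words (3) can be computed in $\mathbf{ACC}^1$.*

**Proof.** Let $c_{v,a}$ be the number of $a$'s in $W_v$. Counting letters on both sides of (3) gives a vector equation

$$c=b+Mc$$

Here $b_{v,a}$ is 1 if $h_v=a$ and 0 otherwise, and $M_{(v,a),(u,a')}$ is the number of $j$ such that $u$ is the $j$th predecessor of $v$ and $f_{v,j}(a')=a$. Both can be computed in constant depth. Since no path has $n$ edges, $M^n=0$.

Substituting the equation into itself gives

$$c=(b+Mb)+M^2c$$

So replace $(b,M)$ by $(b+Mb,M^2)$, and do this $\lceil\log_2 n\rceil$ times. The matrix becomes zero, and the vector becomes $c$. By lemma 0, each replacement can be carried out on equivalence classes in $\mathbf{ACC}^0$.

Take $p=|A|!$. For any $a\in A$, two of the powers $a,a^2,\ldots,a^{|A|+1}$ coincide, so $a^{m+p}=a^m$ whenever $m\ge p$. Hence $\operatorname{sort}(W_v)$ depends only on the classes of the $|A|$ counts $c_{v,a}$, and can be read from a table. ∎

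**Theorem 1.** *Let $C$ be a CA in any dimension, and let $C\otimes A$ be an affine quasidirect product with a finite commutative semigroup. Then $C\otimes A$ can be predicted by polynomially many parallel predictions of $C$, followed by an $\mathbf{ACC}^1$ circuit. In particular, if $C_0$ is in $\mathbf{ACC}^1$, so is every iterated product of this kind,*

$$(\cdots((C_0\otimes A_1)\otimes A_2)\cdots)\otimes A_r$$

**Proof.** Predict $C$ at every site of the light-cone. This determines the maps $f_{v,j}$ and the constant $h_v$ that rule (2) uses at each non-initial site $v$. At an initial site, let $h_v$ be the $A$-component of its state.

Since the $f_{v,j}$ are endomorphisms, induction on (3) shows that the $A$-component at $v$ is $\operatorname{val}(W_v)$. Since $A$ is commutative, this equals $\operatorname{sort}(W_v)$, which lemma 1 computes. For the iterated product, apply this $r$ times. ∎

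The first assertion is the precise form of the statement in [12] that complexity classes containing $\mathbf{ACC}^1$ are closed under these products. As in the proof there, a class must allow polynomially many parallel calls and composition with $\mathbf{ACC}^1$.

**Example 1.** The defect rule of [12] has states $0,1,1'$, where 0 is an identity and any two non-zero states have product 0. Encode these, as is done there, by $(0,0),(1,0),(1,1)$. The rule becomes

$$(s,a)\star(s',a')=\big(s+s',\;(1+s')a+(1+s)a'\big) \bmod 2$$

This is two layers of $\mathbb{Z}_2$ over a one-state CA, so it is in $\mathbf{ACC}^1$.

The proof of theorem 1 never used the shape of the light-cone. Starting from a one-element algebra, we therefore also have:

**Corollary.** CIRCUIT VALUE *is in $\mathbf{ACC}^1$ over any iterated affine quasidirect product of finite commutative semigroups.*

## 4 CAs over solvable groups

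Let $G$ be any finite group. Consider an algebraic circuit in which each non-input node $v$ has two predecessors $u,w$, with $s_v=s_us_w$. The light-cone of (1) is an example.

A *guess* assigns an arbitrary element $y_v\in G$ to every node. Its *errors* $e_v=s_vy_v^{-1}$ are unknown to us. However, we can calculate at once how far it is from obeying each local rule:

$$h_v=\begin{cases}s_v\,y_v^{-1}&\text{if } v \text{ is an input}\\ y_u\,y_w\,y_v^{-1}&\text{otherwise}\end{cases}$$

Let $W_v=h_v$ at the inputs, and elsewhere let

$$W_v=W_u\,f_v(W_w)\,h_v \qquad\text{where } f_v(a)=y_u\,a\,y_u^{-1} \tag{4}$$

A *correction* replaces every $y_v$ by $\operatorname{sort}(W_v)\,y_v$. By lemma 1, it can be performed in $\mathbf{ACC}^1$.

**Lemma 2.** *If all the errors lie in a normal subgroup $N$, then after a correction they all lie in $[N,N]$.*

**Proof.** At an input, $e_v=h_v$. At any other node,

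$$e_v=(e_uy_u)(e_wy_w)\,y_v^{-1}=e_u\cdot(y_ue_wy_u^{-1})\cdot h_v \tag{5}$$

Comparing this with (4), we get $e_v=\operatorname{val}(W_v)$ by induction.

The same equations show that every $h_v$ lies in $N$, since the errors and their conjugates do. So every letter of $W_v$ lies in $N$, and any two letters commute modulo $[N,N]$. The new error is $\operatorname{val}(W_v)\operatorname{sort}(W_v)^{-1}$, which therefore lies in $[N,N]$. ∎

**Theorem 2.** *If $G$ is a finite solvable group, then the CA (1), and more generally* CIRCUIT VALUE *over $G$, is in $\mathbf{ACC}^1$.*

**Proof.** Start with $y_v=1$ everywhere. By lemma 2, after $i$ corrections all the errors lie in $G_i$. For some constant $i$ this subgroup is trivial, and the guess is exact. ∎

**Example 2.** Two corrections suffice for $S_3$ or the quaternion group, and three for $S_4$ or the binary tetrahedral group. In [12] the last of these is placed inside a group of order 12288. Here we just count letters from its own 24-element alphabet.

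The Boolean circuits of theorems 1 and 2 are regular arrays of table lookups and copies of the circuit of lemma 0. They are therefore **LOGSPACE**-uniform, provided in theorem 1 that the circuits for the underlying CA are.

## 5 CAs over nilpotent groups

The recurrence for the counts depends on the guess through the letters $h_v$ and the conjugations $f_v$. If we drop the conjugations, its matrix is fixed and can be dealt with in advance. This weaker correction still descends the lower central series.

**Theorem 3.** *If $G$ is a finite nilpotent group, then the CA (1) is in* **LOGSPACE**-*uniform $\mathbf{ACC}^0$.*

**Proof.** Make corrections as before, but with $W_v=W_uW_wh_v$ in place of (4). Suppose all the errors lie in $\Gamma_i$. As in lemma 2, so do all the $h_v$. Modulo $\Gamma_{i+1}$, elements of $\Gamma_i$ commute with everything, so (5) reads $e_v\equiv e_ue_wh_v$. By induction,

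$$e_v\equiv\operatorname{val}(W_v)\equiv\operatorname{sort}(W_v)\pmod{\Gamma_{i+1}}$$

Thus the new errors lie in $\Gamma_{i+1}$, and a constant number of corrections makes any guess exact.

The number of $a$'s in $W_v$ is now

$$\sum_{u\,:\,h_u=a}P_{v,u} \tag{6}$$

where $P_{v,u}$ is the number of paths from $u$ to $v$, with $P_{v,v}=1$. To find $\operatorname{sort}(W_v)$ we need these counts only modulo $m=|G|$. We obtain them by feeding $P_{v,u}\bmod m$ copies of each bit "$h_u=a$" into "sum mod $m$" gates. So each correction has constant depth and polynomial size.

For uniformity, we must compute $P_{v,u}\bmod m$ in logarithmic space. If $u=(t',x')$ is in the light-cone of $v=(t,x)$, then

$$P_{v,u}=\binom{\ell}{k}=\prod_{j=1}^{k}\frac{\ell-j+1}{j} \qquad\text{where } \ell=t-t',\; k=x'-x$$

and otherwise $P_{v,u}=0$. Go through the numerators and denominators one at a time. Remove from each the primes dividing $m$, keeping a counter for the net exponent of each such prime. What remains is invertible mod $m$, so we can multiply or divide a running residue by it. At the end, multiply the prime powers back in mod $m$. This uses a constant number of $\mathcal{O}(\log t)$-bit counters. ∎

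Only the last paragraph used the shape of the circuit. For any other fixed wiring, we can build the coefficients in (6) into the Boolean circuit.

**Corollary.** *Over a finite nilpotent group, each algebraic circuit computes the same function of its inputs as a constant-depth $\mathbf{ACC}$ circuit of size polynomial in its number of nodes.*

This corollary is non-uniform. A remark in [12] adds that the conversion preserves **LOGSPACE**-uniformity for arbitrary wirings, and we do not claim that.

## 6 Rules given by words

Following [12], call a CA *word-defined* over $G$ if its rule is a fixed expression in the states of the neighbors, formed with products, inverses and endomorphisms of $G$. We also allow constants. The dimension and the neighborhood are arbitrary.

**Corollary to Theorems 2 and 3.** *A word-defined CA over a finite group is in $\mathbf{ACC}^1$ if the group is solvable, and in non-uniform $\mathbf{ACC}^0$ if it is nilpotent.*

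**Proof.** Expand each update into a bounded number of nodes. Constants are inputs, and inverses are positive powers since $G$ is finite. So the only new kind of node has $s_v=\alpha(s_u)$ for an endomorphism $\alpha$. At such a node put

$$h_v=\alpha(y_u)\,y_v^{-1} \qquad\text{and}\qquad W_v=\alpha(W_u)\,h_v$$

Then $e_v=\alpha(e_u)\,h_v$ takes the place of (5). Since $\alpha$ maps every $G_i$ and every $\Gamma_i$ into itself, the two kinds of correction descend their respective series exactly as before.

In the solvable case, lemma 1 performs each correction. In the nilpotent case there are no conjugations, so the matrix $M$ of lemma 1 is determined by the rule and $t$. The counts $c=(I+M+\cdots+M^{n-1})\,b$ are then fixed integer combinations of the bits "$h_u=a$". We compute them mod $|G|$ in constant depth, as we did for (6). ∎

## 7 Conclusion

All three theorems come from evaluating a word with its letters sorted. Over a commutative semigroup this gives the right answer. Over a group it improves any guess, and the derived length bounds the number of improvements needed. Over a nilpotent group, the coefficients in the counts are known beforehand.

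Recursive doubling remains, as does the induction over layers in theorem 1. The Green's functions with endomorphism values, the cyclic decomposition of Abelian groups, the wreath products or extension coordinates, and the collection of commutators are no longer needed.

Lemma 2 holds for every finite group, so the same algorithm always finds the states modulo the last term of the derived series. For a non-solvable group, no $\mathbf{NC}$ algorithm can finish the job on arbitrary circuits unless $\mathbf{P}=\mathbf{NC}$, since CIRCUIT VALUE is then $\mathbf{P}$-complete [3].
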